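\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\coup}{\mathscr{C}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\LB}{\operatorname{LB}}
\newcommand{\TLB}{\operatorname{TLB}}
\newcommand{\Rad}{\operatorname{Rad}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{Lower bounds for the network Gromov-Wasserstein distance\\ with sharp dimension-free error}
\author{Claude}
\date{Autonomous unpublished manuscript}

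\begin{document}
\maketitle

\begin{abstract}
The Third Lower Bound for the network Gromov-Wasserstein distance can vanish on networks that are far apart. We continue the hierarchy of Chowdhury and M\'emoli past this bound, using linear programs on $k$-tuples of nodes, and prove reverse inequalities. The error at level $k$ is controlled by a stable invariant of just one of the two networks, and this invariant tends to zero for every network. If one network is a bounded metric space of negative type, such as a Euclidean point cloud of any dimension, and the other is arbitrary, then the error in the $p$th power of the distance is $O(k^{-1/2})$. If both are of negative type and $p$ is even, it is $O(k^{-1})$. The constants depend on neither the dimensions nor the numbers of nodes. Both rates are sharp, and no lower bound determined by $k$-point distributions can improve on the second.
\end{abstract}

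\section{Introduction}

\subsection{Motivation and related literature}

A large lower bound on the distance between two networks certifies that they are different. To learn anything from a small lower bound, one needs an inequality in the opposite direction. This paper proves such inequalities for the Gromov-Wasserstein (GW) distance.

M\'emoli \cite{M11} developed this distance for metric measure spaces, along with lower bounds based on optimal transport. Chowdhury and M\'emoli \cite{CM} extended the theory to networks, whose weights may be signed and asymmetric. Their hierarchy theorem \cite[\S3.1]{CM} contains the chain
\[2d_{\Nm,p}\ \geq\ \text{Third Lower Bound (TLB)}\ \geq\ \text{First Lower Bound}\ \geq\ \text{size bound},\]
and expresses these bounds through transport on the real line. A version for weights in a metric space appears in \cite{BMNN}. The first inequality has no converse, since the TLB vanishes on certain nonisomorphic pairs \cite{M11}.

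Two recent hierarchies examine several points at a time. Xu and Wu \cite{XW} transport the laws of random $k\times k$ distance matrices. They bound the error by the Wasserstein sampling errors of the two spaces, which gives $O(k^{-1/d})$ in $\R^d$ for $d>2p$. Hur, Khoo and Wang \cite{HKW} compare joint distributions of distances to $k$ reference points, with $p=2$. Their level $k$ minimizes a polynomial of degree $k$ over couplings. It converges to the bilinear relaxation of GW, which equals GW when both metrics have negative type. For subsets of $\R^d$ and $\R^{d'}$ of bounded diameter, they bound the error in the squared distance by $O(\sqrt{(d+d')/k})$ \cite[Theorem 3.7]{HKW}. Both estimates concern pairs of compact metric spaces, and deteriorate with the dimension of either one.

A second approach uses convex relaxations. Semidefinite relaxations of GW are studied in \cite{CNKS,TNS}, and Tran, Nguyen and Soh \cite{TNS} prove a triangle inequality and convergence rates for a sum-of-squares hierarchy on finite spaces. We use only linear constraints, of Sherali-Adams type \cite{SA}. On finite sets, rounding such programs by conditioning is well established \cite{BRS,YZ,BH}, with errors that depend on the size of the alphabet. Quadratic assignment under VC-dimension assumptions is studied in \cite{DGNN}.

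\subsection{Contributions}

We study pseudometrics $\LB_{2,p}\leq\LB_{3,p}\leq\cdots$ that dominate both the outgoing and the incoming TLB. They converge to $D_p:=2d_{\Nm,p}$ for all networks and all $p\in[1,\infty]$. The relaxations are of a standard kind. Our contribution is the following error analysis for $p<\infty$ (Theorems \ref{thm:main} and \ref{thm:sharp}).
\begin{itemize}
\item The error $D_p^p-\LB_{k,p}^p$ is bounded by a Lipschitz-stable transport invariant of \emph{either one} of the networks. The other network enters only through the range of its weights.
\item Suppose one network has bounded factorization norm, as do all bounded metrics of negative type. Then the worst-case error in $D_p^p$ has order exactly $k^{-1/2}$, for every $p$. The worst-case error in $D_p$ has order $k^{-1/\max(2,p)}$, up to logarithms.
\item If both networks have bounded factorization norm and $p$ is even, the worst-case error in $D_p^p$ has order exactly $k^{-1}$. This is optimal among all lower bounds determined by $k$-point distributions, already for Euclidean point clouds.
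\end{itemize}
In the Euclidean setting of \cite{HKW}, a linear program thus achieves error $O(1/k)$, where the earlier estimate was $O(\sqrt{(d+d')/k})$.

\subsection{Organization of the paper}

Higher-order couplings and their pseudometrics are set up in \S\ref{sec:structure}. The invariants and the main theorem appear in \S\ref{sec:bounds}. In \S\ref{sec:examples} we discuss computation and construct the examples that prove sharpness. Open cases are listed in \S\ref{sec:discussion}.

\subsection{Notation and basic terminology}

As in \cite{CM}, a \emph{network} $(X,\w_X,\mu_X)$ consists of a Polish space, a bounded Borel function $\w_X:X^2\to\R$, and a fully supported Borel probability measure. We write $\Nm$ for the collection of networks and $\coup(\mu_X,\mu_Y)$ for the set of couplings. For $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$, put
\[\Delta(z,z'):=\w_X(x,x')-\w_Y(y,y'),\qquad R:=\sup|\Delta|.\]
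The distortion of a coupling is $\dis_p(\pi):=\|\Delta\|_{L^p(\pi\otimes\pi)}$, and
\[D_p(X,Y):=2d_{\Nm,p}(X,Y)=\inf_{\pi\in\coup(\mu_X,\mu_Y)}\dis_p(\pi).\]
The outgoing Third Lower Bound is
\[\TLB^{\rm out}_p(X,Y):=\inf_{\pi\in\coup(\mu_X,\mu_Y)}\Big\|\,z\mapsto\inf_{\nu\in\coup(\mu_X,\mu_Y)}\|\Delta(z,\cdot)\|_{L^p(\nu)}\Big\|_{L^p(\pi)},\]
and $\TLB^{\rm in}_p$ uses $\Delta(\cdot,z)$. We write $[n]:=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant, and $C_p,c_p$ denote positive constants depending only on $p$. Their values may change between occurrences.

\section{The structure of higher-order couplings}\label{sec:structure}

\subsection{Couplings of order $k$}

Each pair in an independent sample from a coupling has the correct marginals, even after all the other pairs are revealed. We retain only this property and symmetry.

\begin{definition}
A \emph{$k$-coupling} of $X$ and $Y$ is the law $\Gamma$ of a random tuple $(z_1,\dots,z_k)$, with $z_i=(x_i,y_i)\in X\times Y$, such that:
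\begin{itemize}
\item the tuple is exchangeable, i.e.\ its law is invariant under permutations of the indices;
\item $x_k$ has law $\mu_X$ and is independent of $(z_1,\dots,z_{k-1})$;
\item $y_k$ has law $\mu_Y$ and is independent of $(z_1,\dots,z_{k-1})$.
\end{itemize}
For $k\geq2$ and $p\in[1,\infty]$, set
\[\dis_p(\Gamma):=\|\Delta(z_1,z_2)\|_{L^p(\Gamma)},\qquad \LB_{k,p}(X,Y):=\inf_{\Gamma}\dis_p(\Gamma),\]
where the infimum is over all $k$-couplings.
\end{definition}

Note that the \emph{pair} $(x_k,y_k)$ is allowed to depend on the other pairs.

\begin{example}[Powers]\label{ex:power}
If $\pi\in\coup(\mu_X,\mu_Y)$, then $\pi^{\otimes k}$ is a $k$-coupling with the same distortion as $\pi$. Hence $\LB_{k,p}\leq D_p$.
\end{example}

\begin{lemma}[Conditioning]\label{lem:cond}
Let $\Gamma$ be a $k$-coupling and let $1\leq m<k$. Then $(z_1,\dots,z_m)$ is an $m$-coupling, and the tuples $(x_i)_{i\leq k}$, $(y_i)_{i\leq k}$ have laws $\mu_X^{\otimes k}$, $\mu_Y^{\otimes k}$. Moreover, there is a Borel family
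\[\pi[z_1,\dots,z_m]\in\coup(\mu_X,\mu_Y)\]
which, for every $i>m$, is the conditional law of $z_i$ given $z_1,\dots,z_m$.
\end{lemma}

\begin{proof}
By exchangeability, each $x_i$ has law $\mu_X$ and is independent of $(z_j)_{j\neq i}$, and likewise for $y_i$. This gives the first assertions. Regular conditional laws exist on Polish spaces, and exchangeability lets us use the same one for all $i>m$. Its marginals are almost surely $\mu_X$ and $\mu_Y$. On the exceptional null set, replace it by $\mu_X\otimes\mu_Y$.
\end{proof}

\subsection{The associated pseudometrics}

The following gluing argument is analogous to the one for moment relaxations in \cite{TNS}.

\begin{proposition}\label{prop:metric}
For $k\geq2$ and $p\in[1,\infty]$, $\LB_{k,p}$ is a pseudometric on $\Nm$.
\end{proposition}

\begin{proof}
Symmetry is clear, and $\LB_{k,p}(X,X)=0$ by Example \ref{ex:power}. Let $(\bx,\by)$ and $(\by,\bw)$ be $k$-couplings of $X,Y$ and of $Y,W$. Glue them so that $\bx$ and $\bw$ are conditionally independent given $\by$. This determines the joint law uniquely, so it is exchangeable.

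Let a superscript $-$ indicate the first $k-1$ coordinates, and let $f,g,h$ be bounded Borel functions. Since $y_k$ is independent of $(\by^-,\bw^-)$, the conditional expectation $\E[h(\bw^-)\mid\bx,\by]=\E[h(\bw^-)\mid\by]$ is a function $\tilde h(\by^-)$. Therefore
\[\E\big[f(x_k)g(\bx^-)h(\bw^-)\big]=\E\big[f(x_k)g(\bx^-)\tilde h(\by^-)\big]=\E f(x_k)\cdot\E\big[g(\bx^-)h(\bw^-)\big].\]
So $x_k$ is independent of $(\bx^-,\bw^-)$, and by symmetry so is $w_k$. Thus $(\bx,\bw)$ is a $k$-coupling, and Minkowski's inequality gives the triangle inequality.
\end{proof}

\section{Invariants and lower bounds}\label{sec:bounds}

\subsection{Two measures of network complexity}

Our first invariant measures how well the nodes of a network can be matched to random sign patterns on $m$ reference nodes. Throughout, $\e=(\e_1,\dots,\e_m)$ is uniform on $\{\pm1\}^m$.

\begin{definition}
For $\bx=(x_1,\dots,x_m)\in X^m$, let $\rho_\bx$ be the pushforward of $\mu_X$ under $x\mapsto(\w_X(x,x_i))_{i\leq m}$. Let $\kappa(\bx)$ be the supremum of $\frac1m\E\langle\e,t\rangle$ over all couplings of $\e$ with $t\sim\rho_\bx$. The \emph{Rademacher invariant} of $X$ is
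\[\Rad_m(X):=\int\kappa\,d\mu_X^{\otimes m}.\]
\end{definition}

For metric spaces, $\rho_\bx$ is the higher-order distance profile of \cite{HKW}. The quantity $\kappa$ is a Rademacher average in which the maximizing node must have a prescribed law, as in Fernique's functional for Gaussian processes \cite{F}.

For $h:\{\pm1\}^m\to\R$, write
\[\psi_h(x;\bx):=\max_{\e}\Big\{\frac1m\sum_i\e_i\w_X(x,x_i)-h(\e)\Big\}.\]
Kantorovich duality gives
\begin{equation}\label{eq:dual}
\kappa(\bx)=\inf_h\Big\{\E h(\e)+\int\psi_h(x;\bx)\,d\mu_X(x)\Big\}.
\end{equation}
The objective is continuous in $h$, so the countably many rational-valued $h$ suffice. In particular, $\kappa$ is Borel.

Our second quantity is the classical factorization norm.

\begin{definition}
For a kernel $K$, let $\gamma(K)\in[0,\infty]$ be the infimum of $\sup\|u\|\cdot\sup\|v\|$ over all representations $K(s,t)=\langle u(s),v(t)\rangle$, where $u,v$ are Borel maps into a separable Hilbert space. Put $\gamma(X):=\gamma(\w_X)$.
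\end{definition}

Clearly $\sup|K|\leq\gamma(K)$. After rescaling so that $\sup\|u\|=\sup\|v\|$, direct sums and tensor products give
\begin{equation}\label{eq:gamma}
\gamma(K\pm K')\leq\gamma(K)+\gamma(K'),\qquad\gamma(KK')\leq\gamma(K)\gamma(K'),
\end{equation}
where $KK'$ is the pointwise product.

\begin{example}\label{ex:neg}
A metric has \emph{negative type} if $d_X(x,x')=\|\phi(x)-\phi(x')\|^2$ for some map $\phi$ into Hilbert space. Subsets of Euclidean space, Hilbert space, $L^1$, geodesic spheres and metric trees have this property. Translate $\phi$ to vanish at one point, so that $\|\phi\|^2\leq\operatorname{diam}(X)$. Expanding the square and using (\ref{eq:gamma}) gives
\[\gamma(X)\leq4\operatorname{diam}(X).\]
Asymmetric examples come from latent position models $\w_X(x,x')=\langle u(x),v(x')\rangle$ with bounded sender and receiver vectors, in any dimension.
\end{example}

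\begin{proposition}[Stability and decay]\label{prop:rad}
Let $X,Y\in\Nm$.
\begin{enumerate}
\item[(i)] $|\Rad_m(X)-\Rad_m(Y)|\leq D_1(X,Y)$.
\item[(ii)] $\Rad_m(X)\leq\gamma(X)/\sqrt m$. If $X$ is finite, also $\Rad_m(X)\leq\sup|\w_X|\sqrt{2\log|X|/m}$.
\item[(iii)] $\Rad_m(X)\to0$ as $m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\pi\in\coup(\mu_X,\mu_Y)$, and draw $z_i=(x_i,y_i)$ independently from $\pi$. The measure $\pi$ induces a coupling of $\rho_\bx$ and $\rho_\by$. Gluing this to a coupling with $\e$ shows
\[|\kappa(\bx)-\kappa(\by)|\leq\frac1m\sum_i\int|\Delta(z,z_i)|\,d\pi(z).\]
The right side has expectation $\dis_1(\pi)$.

(ii) We have $\kappa(\bx)\leq\E_\e\sup_x\frac1m\sum_i\e_i\w_X(x,x_i)$. If $\w_X=\langle u,v\rangle$, this is at most
\[\sup\|u\|\cdot\E_\e\Big\|\frac1m\sum_i\e_iv(x_i)\Big\|\leq\frac{\sup\|u\|\cdot\sup\|v\|}{\sqrt m}.\]
For finite $X$, use the bound $\sigma\sqrt{2\log|X|}$ on the expected maximum of $|X|$ centered sub-Gaussian variables of variance proxy $\sigma^2$.

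(iii) Finite linear combinations of indicators of measurable rectangles are dense in $L^1(\mu_X^{\otimes2})$, and have finite factorization norm. Apply (ii) to such an approximation of $\w_X$, and then (i) with the diagonal coupling.
\end{proof}

\subsection{A convergent hierarchy of lower bounds for $d_{\Nm,p}$}

\begin{theorem}[Hierarchy with reverse inequalities]\label{thm:main}
Let $X,Y\in\Nm$ and $p\in[1,\infty]$. With all distances evaluated at $(X,Y)$,
\begin{equation}\label{eq:chain}
\max\{\TLB_p^{\rm out},\TLB_p^{\rm in}\}\leq\LB_{2,p}\leq\LB_{3,p}\leq\cdots\leq D_p,\qquad\lim_{k\to\infty}\LB_{k,p}=D_p.
\end{equation}
Now let $p<\infty$, $m\geq2$ and $k\geq2m$. Then
\begin{equation}
\begin{aligned}
D_p^p-\LB_{k,p}^p&\leq2pR^{p-1}\min\{\Rad_m(X),\Rad_m(Y)\}\\
&\leq2pR^{p-1}\,\frac{\min\{\gamma(X),\gamma(Y)\}}{\sqrt m}.
\end{aligned}\tag{A}\label{eq:A}
\end{equation}
If $\gamma(X)\leq1$ and $\sup|\w_Y|\leq1$, then
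\begin{equation}
D_p-\LB_{k,p}\leq C_p\Big(\frac{\log^4m}{m}\Big)^{1/\max(2,p)}.\tag{B}\label{eq:B}
\end{equation}
If $p$ is an even integer, then
\begin{equation}
D_p^p-\LB_{k,p}^p\leq\frac{5\,(\gamma(X)+\gamma(Y))^p}{m}.\tag{C}\label{eq:C}
\end{equation}
\end{theorem}

\begin{remark}[Metric spaces]
Let $X,Y$ be metric measure spaces of diameter at most $1$. If one of them has negative type, then $D_p^p-\LB_{2m,p}^p\leq8p/\sqrt m$ by Example \ref{ex:neg}. If both do, then $D_2^2-\LB_{2m,2}^2\leq320/m$. Also, $\LB_{k,p}$ dominates the order-$k$ bound of \cite{XW}, because a $k$-coupling $\Gamma$ couples the two distance matrix laws with average cost $\dis_p(\Gamma)^p$ per off-diagonal entry.
\end{remark}

\begin{remark}[The bilinear relaxation]
The quantity $\inf_{\pi,\nu}\|\Delta\|_{L^p(\pi\otimes\nu)}$ lies between $\TLB_p^{\rm out}$ and $D_p$. It is displayed as equal to the former in \cite{CM}, but it can differ from both. Take $X=Y=\{\pm1\}$ with uniform measures and $\w_X(x,x')=xx'$. For $\w_Y(y,y')=y'$ it is positive, while $\TLB_p^{\rm out}=0$. For $\w_Y(y,y')=-yy'$ it vanishes, while $D_p>0$. So on general networks, convergence to the bilinear relaxation is weaker than (\ref{eq:chain}).
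\end{remark}

We prepare for the proof with three lemmas. Fix $p<\infty$ and a $2m$-coupling $\Gamma$. Revealing half of its pairs produces an ordinary coupling, by Lemma \ref{lem:cond}. We will compare
\begin{equation}\label{eq:ab}
a:=\dis_p(\Gamma)^p\qquad\text{with}\qquad b:=\E\dis_p\big(\pi[z_1,\dots,z_m]\big)^p\geq D_p^p.
\end{equation}
The unrevealed half serves as the ghost sample in the symmetrization argument of empirical process theory. For $f\in\R^{2m}$, put
\[G_\e(f):=\frac1m\sum_{i=1}^m\e_i\big(|f_{m+i}|^p-|f_i|^p\big),\qquad Q(f):=\frac1m\sum_{i=1}^{2m}|f_i|^p.\]

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $\bz\sim\Gamma$ be independent of $\e$. There is a further random point $\tilde z=(\tilde x,\tilde y)$ with the following properties.
\begin{enumerate}
\item[(i)] Given $(\bz,\e)$, the laws of $\tilde x$ and $\tilde y$ are $\mu_X$ and $\mu_Y$. In particular, $\e$ is uniform given $(\bz,\tilde y)$.
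\item[(ii)] The vector $\tilde f:=(\Delta(\tilde z,z_i))_{i\leq2m}$ satisfies $\E G_\e(\tilde f)=b-a$ and $\E Q(\tilde f)=b+a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form $\bz^\e$ from $\bz$ by exchanging $z_i$ and $z_{m+i}$ whenever $\e_i=-1$. Then $\bz^\e\sim\Gamma$. Given $(\bz,\e)$, draw $\tilde z$ from $\pi[z_1^\e,\dots,z_m^\e]$. This measure is a coupling, which proves (i).

Let $i\leq m$. The pair $(\tilde z,z_i^\e)$ has the law of $(z_{m+1},z_i)$, so $\E|\Delta(\tilde z,z_i^\e)|^p=a$. Given the first half of $\bz^\e$, the points $\tilde z$ and $z_{m+i}^\e$ are independent, each with law $\pi[z_1^\e,\dots,z_m^\e]$. Hence $\E|\Delta(\tilde z,z_{m+i}^\e)|^p=b$. The second of these integrands minus the first is $\e_i(|\tilde f_{m+i}|^p-|\tilde f_i|^p)$, and their sum is $|\tilde f_{m+i}|^p+|\tilde f_i|^p$. Averaging over $i$ proves (ii).
\end{proof}

Part (i) is the reason only one network matters. We may fix $\tilde y$ without biasing the signs, and then need a supremum over $X$ alone.

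The next lemma is the contraction principle \cite[Chapter 4]{LT}, in a form that allows an offset.

\begin{lemma}[Contraction]\label{lem:contr}
Let $g,t_1,\dots,t_m$ be bounded real functions on a set $T$, and let $\phi_i$ be $\ell$-Lipschitz on the range of $t_i$. Then
\[\E_\e\sup_T\Big\{g+\sum_i\e_i\,\phi_i\circ t_i\Big\}\leq\E_\e\sup_T\Big\{g+\ell\sum_i\e_it_i\Big\}.\]
\end{lemma}

\begin{proof}
We may replace one term at a time, absorbing the others into $g$, so assume $m=1$. The left side is then at most
\[\tfrac12\sup_{s,s'\in T}\big\{g(s)+g(s')+\ell|t_1(s)-t_1(s')|\big\}.\]
By symmetry in $s,s'$ the absolute value can be dropped, which gives the right side.
\end{proof}

For (\ref{eq:B}) we need an estimate that improves when $Q(f)$ is small. Its proof follows the localization method for smooth losses in \cite{SST}. Write $N(T,\delta)$ for covering numbers. We use two published results.
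\begin{itemize}
\item \emph{Dudley's inequality} \cite[Theorem 8.1.6]{V}. If a process $G$ on a metric space $(T,d)$ vanishes at some point and its increments have sub-Gaussian norm at most $\sigma d$, then $\|\sup_T|G|\|_{L^2}\leq C\sigma\int_0^\infty\sqrt{\log N(T,\delta)}\,d\delta$.
\item \emph{The dual Sudakov inequality} \cite[\S3.3]{LT}. For any norm $\|\cdot\|_*$ on $\R^n$, the covering numbers of the Euclidean unit ball in that norm satisfy $\log N\leq C\delta^{-2}(\E\|g\|_*)^2$, where $g$ is a standard Gaussian vector.
\end{itemize}

\begin{lemma}[Localization]\label{lem:local}
Let $m\geq2$, and set $q:=\min(p,2)$, $\theta:=1-1/q$ and $\eta:=m^{-q/2}$. Let $v_1,\dots,v_{2m}$ lie in the unit ball of a Hilbert space, let $s_1,\dots,s_{2m}\in[-1,1]$, and put $F:=\{(\langle u,v_i\rangle-s_i)_{i\leq2m}:\|u\|\leq1\}$. Then
\[\E_\e\sup_{f\in F}\frac{G_\e(f)^2}{(Q(f)+\eta)^{2\theta}}\leq C_p\frac{\log^4m}{m}.\]
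\end{lemma}

\begin{proof}
For $t>0$, let $F_t:=\{f\in F:Q(f)\leq t\}\cup\{0\}\subseteq[-2,2]^{2m}$. Every $f\in F_t$ satisfies
\[\frac1m\sum_i|f_i|^{2p-2}\leq C_pt^{2\theta}.\]
For $p\leq2$ this follows from Jensen's inequality, and for $p\geq2$ from $|f_i|^{2p-2}\leq2^{p-2}|f_i|^p$. We also have
\[\big||f_i|^p-|f_i'|^p\big|\leq p\big(|f_i|^{p-1}+|f_i'|^{p-1}\big)\|f-f'\|_\infty.\]
By Hoeffding's inequality, the increments of $G_\e$ on $F_t$ therefore have sub-Gaussian norm at most $C_pt^\theta m^{-1/2}\|f-f'\|_\infty$.

Apply the dual Sudakov inequality to the norm $\max_i|\langle u,v_i\rangle|$ on the span of the $v_i$. Its Gaussian mean is at most $\sqrt{2\log(4m)}$. In the sup norm, this gives $\log N(F_t,\delta)\leq C\delta^{-2}\log m$ for $\delta\leq4$. For $\delta\leq1/m$, a grid gives $\log N(F_t,\delta)\leq2m\log(C/\delta)$. The entropy integral is thus at most $C\log^{3/2}m$, and Dudley's inequality yields
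\[\E_\e\sup_{f\in F_t}G_\e(f)^2\leq C_pt^{2\theta}\,\frac{\log^3m}{m}.\]
Let $t_j:=2^j\eta$ for $j\geq0$. If $j$ is the least index with $Q(f)\leq t_j$, then $Q(f)+\eta\geq t_j/2$. Since $Q\leq2^{p+1}$ on $F$, at most $C_p\log m$ indices occur. Divide the last display, at $t=t_j$, by $(t_j/2)^{2\theta}$ and sum over these indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Monotonicity in $k$ follows from Lemma \ref{lem:cond}, and $\LB_{k,p}\leq D_p$ from Example \ref{ex:power}. In a $2$-coupling, both the law of $z_1$ and the conditional law of $z_2$ given $z_1$ are couplings. Integrating first in $z_2$ gives $\LB_{2,p}\geq\TLB_p^{\rm out}$. Integrating first in $z_1$ gives the incoming version.

For the three error bounds, it suffices to take $k=2m$. We bound $b$ in terms of $a$ in (\ref{eq:ab}), and then take the infimum over $\Gamma$.

\emph{Proof of (\ref{eq:A}).} Fix $\delta>0$. For each $\bx$, choose the first rational $h$, in a fixed enumeration, that is within $\delta$ of the infimum in (\ref{eq:dual}). Let $\psi(\cdot\,;\bx)$ be $\psi_h(\cdot\,;\bx)$ minus its $\mu_X$-mean. Then $\psi$ is Borel and bounded by $2\sup|\w_X|$. By the definition of $\psi_h$,
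\begin{equation}\label{eq:offset}
\E_\e\sup_x\Big\{\frac1m\sum_i\e_i\w_X(x,x_i)-\psi(x;\bx)\Big\}\leq\kappa(\bx)+\delta.
\end{equation}
Now use the variables of Lemma \ref{lem:sym}, with $\bx:=(x_{m+1},\dots,x_{2m})\sim\mu_X^{\otimes m}$. By part (i) of that lemma, $\E\psi(\tilde x;\bx)=0$. With $\ell:=pR^{p-1}$, we get
\[\E\,\frac1m\sum_i\e_i|\tilde f_{m+i}|^p=\E\Big[\frac1m\sum_i\e_i\big|\w_X(\tilde x,x_{m+i})-\w_Y(\tilde y,y_{m+i})\big|^p-\ell\,\psi(\tilde x;\bx)\Big].\]
Condition on $(\bz,\tilde y)$, and bound the bracket by its supremum over the value of $\tilde x$. The signs are still uniform, and $t\mapsto|t-\w_Y(\tilde y,y_{m+i})|^p$ is $\ell$-Lipschitz on the range of $\w_X$. By Lemma \ref{lem:contr} and (\ref{eq:offset}), the conditional expectation is at most $\ell(\kappa(\bx)+\delta)$.

The same argument, with $-\e$ and $(x_1,\dots,x_m)$, bounds the other half of $G_\e(\tilde f)$. Hence $b-a\leq2\ell(\Rad_m(X)+\delta)$. Letting $\delta\to0$ and using the symmetry between $X$ and $Y$ proves the first inequality in (\ref{eq:A}). The second is Proposition \ref{prop:rad}(ii).

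\emph{Proof of (\ref{eq:B}).} After dividing both weight functions by $2$, we may assume that $\w_X=\langle u,v\rangle$ with $\|u\|,\|v\|\leq1$. Given $(\bz,\tilde y)$, the vector $\tilde f$ lies in the set $F$ of Lemma \ref{lem:local}, with $v_i=v(x_i)$ and $s_i=\w_Y(\tilde y,y_i)$. So the variable $Z:=|G_\e(\tilde f)|/(Q(\tilde f)+\eta)^\theta$ satisfies
\[\|Z\|_{L^q}\leq\|Z\|_{L^2}\leq C_pm^{-1/2}\log^2m.\]
By Lemma \ref{lem:sym}(ii) and H\"older's inequality,
\[b-a\leq\E\big[Z\,(Q(\tilde f)+\eta)^\theta\big]\leq\|Z\|_{L^q}\,(a+b+\eta)^\theta.\]
If $b>\max(a,\eta)$, this gives $b^{1/q}-a^{1/q}\leq(b-a)/b^\theta\leq3\|Z\|_{L^q}$. Otherwise $b^{1/q}\leq a^{1/q}+m^{-1/2}$. In both cases,
\[b^{1/q}\leq a^{1/q}+C_pm^{-1/2}\log^2m.\]
Raise this to the power $q/p\leq1$. Subadditivity of that power and the identity $q/(2p)=1/\max(2,p)$ give (\ref{eq:B}).

\emph{Proof of (\ref{eq:C}).} We compare a conditional mean with a sample mean, in the spirit of Maurey's empirical method. Assume $\gamma(X),\gamma(Y)<\infty$. Since $p$ is even, (\ref{eq:gamma}) shows that $c:=|\Delta|^p=\Delta^p$ has $\gamma(c)\leq(\gamma(X)+\gamma(Y))^p$. Write $c=\langle u,v\rangle$ with $\|u\|\leq U$ and $\|v\|\leq V$. Define
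\[\bar u:=\frac1m\sum_{i\leq m}u(z_i),\qquad\hat u:=\int u\,d\pi[z_1,\dots,z_m],\]
and similarly $\bar v,\hat v$. Then $\hat u-\bar u$ is the conditional expectation of $\frac1m\sum_i(u(z_{m+i})-u(z_i))$ given $z_1,\dots,z_m$. The summands are orthogonal in $L^2$, because exchanging $z_i$ and $z_{m+i}$ changes the sign of one summand and fixes the others. Hence $\E\|\hat u-\bar u\|^2\leq4U^2/m$, and likewise $\E\|\hat v-\bar v\|^2\leq4V^2/m$.

On the other hand, exchangeability and $c\geq0$ give
\[\E\langle\hat u,\hat v\rangle=b,\qquad\E\langle\hat u,\bar v\rangle=\E\langle\bar u,\hat v\rangle=a,\qquad\E\langle\bar u,\bar v\rangle\geq\Big(1-\frac1m\Big)a.\]
By the Cauchy-Schwarz inequality,
\[b-a-\frac am\leq\E\langle\hat u-\bar u,\hat v-\bar v\rangle\leq\frac{4UV}m.\]
Since $a\leq UV$, we obtain $b-a\leq5UV/m$. Taking the infimum over factorizations proves (\ref{eq:C}).

\emph{Convergence.} For $p<\infty$, combine (\ref{eq:A}) with Proposition \ref{prop:rad}(iii). For $p=\infty$, let $L:=\lim_k\LB_{k,\infty}$. Since $\LB_{k,\infty}\geq\LB_{k,r}$, we have $D_r\leq L$ for every finite $r$. The set $\coup(\mu_X,\mu_Y)$ is narrowly compact, and $\dis_r$ is continuous on it \cite[\S2.3]{CM}. So the sets $\{\pi:\dis_r(\pi)\leq L\}$ are nonempty, compact and decreasing in $r$. A coupling in their intersection has $\dis_\infty\leq L$, whence $D_\infty\leq L$.
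\end{proof}

\section{Computation and examples}\label{sec:examples}

\subsection{Computational aspects}

For finite networks and $p<\infty$, $\LB_{k,p}^p$ is the value of a linear program in $(|X||Y|)^k$ variables. For instance, the condition on $x_k$ reads
\[\sum_y\Gamma(z_1,\dots,z_{k-1},(x,y))=\mu_X(x)\sum_z\Gamma(z_1,\dots,z_{k-1},z).\]
The proof of Theorem \ref{thm:main} also supplies an alignment. The number $b$ is an average over at most $(|X||Y|)^m$ conditional couplings, so the best of these meets the stated error bounds.

If $\gamma(X)\leq1$ and $\sup|\w_Y|\leq1$, level $O_p(\delta^{-2})$ therefore encloses $D_p^p$ in an interval of length $\delta$. If also $\gamma(Y)\leq1$ and $p$ is even, level $O_p(\delta^{-1})$ suffices. The next theorem shows that both orders are necessary.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p\in[1,\infty)$ and $k\geq2$.
\begin{enumerate}
\item[(i)] There are a two-node network $X$ with $\gamma(X)=1$ and a finite network $Y$ with $\sup|\w_Y|\leq1$ such that
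\[D_p^p-\LB_{k,p}^p\geq\frac{2^{p-1}}{60\sqrt k},\qquad D_p-\LB_{k,p}\geq\frac1{60p\sqrt k}.\]
\item[(ii)] There are finite weighted subsets $X,Y$ of a Euclidean space, of diameter at most $1/4$ and with the Euclidean distance as weight function, such that
\[\LB_{k,\infty}(X,Y)=0,\qquad D_p(X,Y)^p\geq c_p/k.\]
Their random $k\times k$ distance matrices have the same law.
\end{enumerate}
\end{theorem}

Part (i) matches (\ref{eq:A}). The spaces in part (ii) have $\gamma\leq1$, so they match (\ref{eq:C}). Together the two parts match the exponent in (\ref{eq:B}). Moreover, a lower bound for $D_p$ that depends only on the two $k$-point laws takes the same value on the pair in (ii) as on $(X,X)$. It therefore cannot be positive there.

\subsection{Example: two nodes against random signs}

We round Gaussian vectors that are only defined locally, an idea from \cite{CMM}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
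Let $n:=10^6k$. Let $B$ be a symmetric $n\times n$ matrix with zero diagonal and independent uniform signs above it. For a unit vector $u$, Hoeffding's inequality gives $\mathbb P(|u^TBu|>t)\leq2e^{-t^2/4}$. The norm of a symmetric $j\times j$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^j$ points. By a union bound, the probability that some principal $j\times j$ submatrix has norm above $4\sqrt{j\log(100n/j)}$ is at most $2(9e/100)^j\leq2\cdot4^{-j}$. Using $j=n$ and $j=k$, we may fix $B$ with
\[\|B\|\leq9\sqrt n,\qquad\|B_W\|\leq18\sqrt k\quad\text{for all }W\subseteq[n],\ |W|\leq k,\]
where $B_W$ is the principal submatrix on $W$.

Let $X:=\{\pm1\}$ and $Y:=[n]\times\{\pm1\}$, with uniform measures and weights
\[\w_X(x,x'):=xx',\qquad\w_Y\big((i,s),(i',s')\big):=ss'B_{ii'}.\]
In any $k$-coupling, the points $y_l=(i_l,s_l)$ are independent. Consequently
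\[\dis_p(\Gamma)^p=\frac1n+2^{p-1}\Big(1-\frac1n-J(\Gamma)\Big),\qquad J(\Gamma):=\E[x_1s_1x_2s_2B_{i_1i_2}].\]
If $\Gamma=\pi^{\otimes k}$, put $t_i:=\E_\pi[xs\mid i]\in[-1,1]$. Then $J(\Gamma)=t^TBt/n^2\leq9/(1000\sqrt k)$.

We now construct a better $k$-coupling. Draw $y_1,\dots,y_k$ independently, and let $W:=\{i_1,\dots,i_k\}$. With $\alpha:=1/(18\sqrt k)$, the matrix $I+\alpha B_W$ is positive semidefinite. Draw a centered Gaussian vector $(g_i)_{i\in W}$ with this covariance, and set $x_l:=s_l\operatorname{sign}(g_{i_l})$.

The resulting law is exchangeable. The Gaussian laws are consistent under restriction, so $y_k$ is independent of $z_1,\dots,z_{k-1}$. The independent sign $s_k$ makes $x_k$ uniform and independent of these pairs as well. Thus we have a $k$-coupling. Two standard Gaussians with correlation $\alpha$ have signs with correlation $\frac2\pi\arcsin\alpha$, so
\[J(\Gamma)=\Big(1-\frac1n\Big)\frac2\pi\arcsin\alpha\geq\frac1{36\sqrt k}.\]
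The first claim follows from $\frac1{36}-\frac9{1000}>\frac1{60}$. The second follows from the first, since $D_p\leq2$ and $t\mapsto t^p$ is $p2^{p-1}$-Lipschitz on $[0,2]$.
\end{proof}

\subsection{Example: point clouds from parity equations}

The next lemma is a form of the construction of Grigoriev \cite{G} and Schoenebeck \cite{S}. Encoding parity equations as an isomorphism problem goes back to \cite{CFI}, and a robust version for graphs appears in \cite{OWWZ}. Here we need a Euclidean encoding that withstands arbitrary couplings.

\begin{lemma}\label{lem:xor}
Let $d:=10^6k$ and $M:=16d$. There are five-element sets $S_v\subseteq[d]$ and signs $\beta_v$, for $v\in[M]$, such that the equations $\prod_{i\in S_v}g_i=\beta_v$ have two properties.
\begin{enumerate}
\item[(a)] Every $g\in\{\pm1\}^d$ violates at least $M/4$ equations.
\item[(b)] There are probability measures $\nu_W$ on $\{\pm1\}^W$, for $W\subseteq[d]$ with $|W|\leq5k$, that are consistent under restriction. Under $\nu_W$, all equations with $S_v\subseteq W$ hold.
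\end{enumerate}
\end{lemma}

\begin{proof}
Choose the sets and signs independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2^de^{-M/8}<1/3$. The probability that, for some $1\leq j\leq10k$, there are $j$ of the sets covering at most $3j$ variables is at most
\[\sum_{j=1}^{10k}\binom Mj\binom d{3j}\Big(\frac{3j}d\Big)^{5j}\leq\sum_{j=1}^{10k}\Big(\frac{144e^4j}d\Big)^j<\frac13.\]
Fix a choice that avoids both events. For $T\subseteq[M]$, let $S_T$ be the symmetric difference of the sets $S_v$ with $v\in T$, and let $\beta_T:=\prod_{v\in T}\beta_v$. If $|T|\leq10k$, then at least $2\cdot3|T|-5|T|=|T|$ variables are covered exactly once. Hence $|S_T|\geq|T|$.

For $|W|\leq5k$, let $\mathcal T_W:=\{T:|T|\leq10k,\ S_T\subseteq W\}$. Its members have size at most $5k$, so it is a group under symmetric difference. The homomorphism $T\mapsto S_T$ is injective on this group. The system $\prod_{i\in S_T}g_i=\beta_T$, $T\in\mathcal T_W$, is therefore solvable. Let $\nu_W$ be uniform on its solutions.

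For $S\subseteq W$, the $\nu_W$-mean of $\prod_{i\in S}g_i$ is $\beta_T$ if $S=S_T$ for some $T$ with $|T|\leq10k$, and is zero otherwise. These Fourier coefficients do not depend on $W$, which proves consistency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
\emph{The spaces.} Take the system of Lemma \ref{lem:xor}. A \emph{site} is either an equation $v$, with support $S_v$, or a variable $i$ occurring in $\deg(i)\geq1$ equations, with support $\{i\}$. There are at most $17d$ sites. Let $r:=\lceil p\rceil$ and $s:=(17d)^{-1/r}$, so that $s^p\geq1/(17d)$. Using a grid, give the sites labels $\lambda_v\in[0,1]^r$ that are $s$-separated in the sup norm.

We work in $\R^d\times\R^r\times\R$ and call the last coordinate the height. The points \emph{over} a site $v$ are the points $(\xi,\lambda_v,0)$, where $\xi\in\{0,\pm1\}^d$ has the same support as $v$. If $v$ is an equation, we require $\prod_{i\in S_v}\xi_i=1$ in $X$, and $\prod_{i\in S_v}\xi_i=\beta_v$ in $Y$. Both spaces also contain the \emph{markers}
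\[o_j:=\big(0,e_j,(j+1)H\big),\qquad0\leq j\leq r,\]
where $e_0=0$, the vectors $e_1,\dots,e_r$ are the standard basis, and $H^2=2(r+21)$.

Each marker has mass $\tau:=1/(2(r+1)(r+2))$. Each equation has mass $w$ and each variable $i$ has mass $w\deg(i)$, spread uniformly over the points above it. Here $6Mw=1-(r+1)\tau$, so $w\geq1/(8M)$. Both diameters are at most $C_p$.

\emph{A $k$-coupling without distortion.} Draw $x_1,\dots,x_k$ independently from $\mu_X$, and let $W$ be the union of the supports of their sites. For this step, regard each marker as a site with empty support. Draw $g\sim\nu_W$, and obtain $y_l$ from $x_l$ by multiplying coordinate $i$ by $g_i$ for each $i\in W$. By Lemma \ref{lem:xor}(b), $y_l\in Y$. All distances are preserved, and the law is exchangeable.

Consistency of the measures $\nu_W$ shows that $x_k$, and hence its site, is independent of $z_1,\dots,z_{k-1}$. Given that site, $g$ and $x_1,\dots,x_{k-1}$, the point $y_k$ is uniform among the points of $Y$ over the site. So $y_k$ has law $\mu_Y$ and is independent of $z_1,\dots,z_{k-1}$. This proves $\LB_{k,\infty}=0$ and the equality of the distance matrix laws.

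\emph{Couplings of small distortion preserve most sites.} Let $\pi\in\coup(\mu_X,\mu_Y)$, and put
\[\Theta(z,z'):=|x-x'|^2-|y-y'|^2,\qquad\delta:=\int|\Theta|^p\,d\pi^{\otimes2}.\]
We will show that $\delta\geq c_p/k$, so we may assume $\delta\leq\tau/2$.

Both spaces have the same height distribution, with mean $H/4$. The mean squared distance from a point of height $lH$ is the sum of $H^2(l-\frac14)^2$, the variance of the height, and a number in $[0,r+20]$. For distinct integers $l\geq0$, the values $(l-\frac14)^2$ differ by at least $\frac12$. So $|\int\Theta(z,\cdot)\,d\pi|\geq1$ whenever $x$ and $y$ have different heights. By Jensen's inequality, such pairs have mass at most $\delta$. In particular, each pair $(o_j,o_j)$ has mass at least $\tau/2$.

For a point $x$ over a site $v$ and $j\geq1$, the difference $|x-o_j|^2-|x-o_0|^2$ equals $-2\lambda_{v,j}$ plus a constant depending only on $j$. If $x$ and $y$ lie over different sites, it follows that $|\Theta(z,(o_j,o_j))|\geq s$ for some $j\in\{0,\dots,r\}$. Such pairs have mass at most $2\delta/(\tau s^p)$. Let $\zeta$ be the mass of all pairs in which $x$ lies over a site and $y$ does not lie over that site. We have shown that
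\[\zeta\leq\delta+\frac{2\delta}{\tau s^p}\leq C_pk\delta.\]

\emph{Extracting an assignment.} Independently for each site $v$, draw $z_v=(x_v,y_v)$ from $\pi$ conditioned on $x$ lying over $v$. Call $v$ \emph{good} if $y_v$ also lies over $v$. For a good site, let $g^v$ be the coordinatewise product of the $\xi$-parts of $x_v$ and $y_v$. If $v$ is a good equation, then $g^v$ satisfies it. Define $g\in\{\pm1\}^d$ by $g_i:=g^i_i$ for good variables $i$, and $g_i:=1$ otherwise.

Suppose $g$ violates an equation $v$. One possibility is that $v$ or one of its variables is not good. By the choice of masses, the expected number of such equations is at most $\zeta/w$. The other possibility is that all these sites are good and $g_i^v\neq g_i$ for some $i\in S_v$. Then $|\Theta(z_v,z_i)|=4$. Every site has mass at least $w$, so the expected number of these equations is at most $\delta/w^2$. By Lemma \ref{lem:xor}(a),
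\[\frac M4\leq\frac\zeta w+\frac\delta{w^2}\leq C_pk^2\delta.\]
Thus $\delta\geq c_p/k$. The diameter bound gives $|\Theta|\leq C_p|\Delta|$, so $\dis_p(\pi)^p\geq c_p/k$. Finally, rescale both spaces by a common factor, depending only on $p$, to make their diameters at most $1/4$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The hierarchy of \cite{CM} extends to pseudometrics that recover the network GW distance, at a speed governed by the simpler of the two networks. For Euclidean data, the level needed for a given accuracy is independent of the dimension.

Some cases remain open. We do not know whether the logarithm in (\ref{eq:B}) can always be removed. It can be for $p=1$, by (\ref{eq:A}), and for even $p$ when both factorization norms are bounded, by (\ref{eq:C}). If both norms are bounded and $p$ is not even, our results only place the worst-case error in $D_p^p$ between the orders $k^{-1}$ and $k^{-1/2}$. For $p=\infty$ we prove convergence without a rate. Finally, the linear programs grow exponentially with $k$, and we have not tested them numerically.

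\end{document}
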